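\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\BB}[2]{\mathbb{B}(#1;#2)}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The exact modulus bound for PALM:\\ a short proof by sublevel sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

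\begin{abstract}
\noindent Wang and Wang bounded the length of a PALM trajectory in terms of the
exact modulus of the generalized concave Kurdyka-\L ojasiewicz (KL) property. We
give a short, self-contained proof of their theorem. It rests on one inequality
between function values, which shows that a PALM step is, up to a constant factor,
a shortest move into the sublevel set that it reaches. The step lengths then
telescope. The proof needs no subgradients at the iterates, no uniformized KL
property and no recursion between consecutive steps. The resulting bound has a
smaller constant and one term fewer.
\end{abstract}

\section{Introduction}

The proximal alternating linearized minimization (PALM) algorithm of Bolte, Sabach
and Teboulle~\cite{BST} is a standard method for nonconvex, nonsmooth problems with
two blocks of variables. Its bounded trajectories have finite length when the
objective has the concave KL property. Wang and Wang~\cite{WW} admitted nonsmooth
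desingularizing functions and identified the infimum of the concave ones, which they
named the exact modulus. Their main theorem~\cite[Theorem~4.5]{WW} bounds the length
of a PALM trajectory by means of this modulus. We obtain the theorem by answering a
geometric question:
\begin{equation}\label{question}
\text{\emph{Could a much shorter step have done as well as the PALM step?}}
\end{equation}
It could not. The KL property limits the distance between sublevel sets, so it limits
each step individually.

Our notation follows~\cite{WW}. We write $\overline{\R}=(-\infty,\infty]$ and
$\N=\{1,2,\dots\}$, and $\BB{x}{r}$ is the open Euclidean ball with center $x$ and
radius $r$. The distance to the empty set is $\infty$. For $\eta\in(0,\infty]$, the
class $\Phi_\eta$ consists of the strictly increasing functions
$\varphi:[0,\eta)\to[0,\infty)$ with $\varphi(0)=\lim_{t\downarrow0}\varphi(t)=0$. The
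left derivative of $\varphi$ is $\varphi'_-$, and $\partial f$ is the limiting
subdifferential (Definition~\ref{def:sub}).

\begin{defn}[{\cite[Definition~3.2]{WW}}]\label{def:KL}
Let $f:\Rn\to\overline{\R}$ be proper and lower semicontinuous (lsc), and let
$\bar x\in\dom\partial f$. Given a neighborhood $U$ of $\bar x$ and
$\eta\in(0,\infty]$, let $\D_{f,\bar x}(U,\eta)$ be the set of concave
$\varphi\in\Phi_\eta$ such that
\begin{equation}\label{KL}
\varphi'_-\big(f(x)-f(\bar x)\big)\cdot\dist\big(0,\partial f(x)\big)\ge1
\quad\text{whenever } x\in U,\ 0<f(x)-f(\bar x)<\eta .
\end{equation}
If this set is nonempty for some $U$ and $\eta$, then $f$ has the \emph{generalized
concave KL property} at $\bar x$. A \emph{generalized concave KL function} has this
property throughout $\dom\partial f$.
\end{defn}

Inequalities of this kind go back to \L ojasiewicz~\cite{Loj} and Kurdyka~\cite{Kur},
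and to Bolte, Daniilidis and Lewis~\cite{BDL} for nonsmooth functions. The finite
length proofs for PALM that we know follow the scheme of Attouch et
al.~\cite{ABRS,ABS}. One proves sufficient decrease, constructs a small subgradient at
each iterate, and identifies the limit of the function values. One keeps the iterates
in a region where~\eqref{KL} holds, either by induction~\cite{ABRS,ABS} or by making
the KL property uniform over the cluster set~\cite{BST,WW}. After setting aside finite
termination, one derives a quadratic inequality between consecutive step lengths,
linearizes it and sums. The most condensed version of this scheme known to us is that
of Lewis and Tian~\cite[Theorems~5.4 and~6.5]{LT}. It uses slopes in place of
subgradients and takes the first three properties as hypotheses. It retains the
uniformization, the case distinction and the recursion.

The work closest to ours is that of Bolte, Daniilidis, Ley and
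Mazet~\cite[Corollary~4 and Section~3.4]{BDLM}. They express the KL inequality as a
bound on the distance between sublevel sets. They apply this to the proximal point
algorithm, whose steps are exact projections onto such sets. PALM steps are not exact
projections, because they are linearized and taken one block at a time. Our
observation is that both features cost only a constant factor. We have not seen this
used for PALM. In a related spirit, Drusvyatskiy, Ioffe and Lewis~\cite{DILtaylor}
compare an objective with its model to show that a short step lies near an almost
stationary point.

The proof consists of the following parts.
\begin{itemize}
\item Lemma~\ref{lem:ball} is a local form of the known bound on the distance to a
sublevel set. We prove it by a single minimization.
\item Lemma~\ref{lem:compare} is the only property of PALM that we use. Evaluated at
three kinds of test points, it gives descent, stationarity of cluster points, and the
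answer to~\eqref{question}.
\item Theorem~\ref{thm:main} combines the two lemmas. It
contains~\cite[Theorem~4.5]{WW} and improves its bound.
\end{itemize}
No result of~\cite{BST} or~\cite{WW} is assumed, and neither subdifferential calculus
nor Ekeland's principle is used.

Section~\ref{sec:prelim} records two textbook facts. Section~\ref{sec:KL} treats
sublevel sets and the exact modulus, and Section~\ref{sec:PALM} proves the theorem.
Section~\ref{sec:end} closes with two questions.

\section{Preliminaries}\label{sec:prelim}

From variational analysis we need only the following definition; see~\cite{RW}.

\begin{defn}\label{def:sub}
Let $f:\Rn\to\overline{\R}$ be finite at $u$. We write $v\in\hat\partial f(u)$ if
\[
f(z)\ge f(u)+\ip{v}{z-u}+o(\norm{z-u})\quad\text{as }z\to u .
\]
The set $\partial f(u)$ consists of the limits of vectors $v_k\in\hat\partial f(u_k)$
with $u_k\to u$ and $f(u_k)\to f(u)$. In particular,
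$\hat\partial f(u)\subseteq\partial f(u)$. We write $u\in\dom\partial f$ if
$\partial f(u)\ne\emptyset$, and call $u$ \emph{stationary} if $0\in\partial f(u)$.
\end{defn}

The first fact is standard on open intervals~\cite[Section~24]{Roc} and extends to
the endpoint $0$ by continuity. Positivity of $\varphi'_-$ follows
from~\eqref{tangent} with $s>t$.

\begin{fact}\label{fact:concave}
A concave $\varphi\in\Phi_\eta$ is continuous, and $\varphi'_-$ is finite, positive
and nonincreasing on $(0,\eta)$. For $t\in(0,\eta)$ we have
$\varphi(t)=\int_0^t\varphi'_-(s)\,ds$ and
\begin{equation}\label{tangent}
\varphi(s)-\varphi(t)\le\varphi'_-(t)(s-t)\qquad\text{for all }s\in[0,\eta).
\end{equation}
\end{fact}

The second is the descent lemma, obtained by integrating the gradient along a segment.

\begin{fact}\label{fact:descent}
If $G$ is $C^1$ and $\nabla G$ is $L$-Lipschitz on the segment from $u$ to $z$, then
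\[
\big|G(z)-G(u)-\ip{\nabla G(u)}{z-u}\big|\le\tfrac L2\norm{z-u}^2 .
\]
\end{fact}

\section{The generalized concave KL property and sublevel sets}\label{sec:KL}

In this section $f$, $\bar x$, $U$ and $\eta$ are as in Definition~\ref{def:KL}, and
$\D=\D_{f,\bar x}(U,\eta)$. We subtract a constant from $f$ so that $f(\bar x)=0$.

\subsection{Balls that miss a sublevel set}

The next lemma is a variant of known error bounds; see Ioffe~\cite[Chapter~1, Basic
Lemma]{Iof}, Az\'e and Corvellec~\cite[Theorem~2.1]{AC},
and~\cite[Corollary~4]{BDLM}. Its proof is the usual perturbation argument, with the
norm smoothed so that no sum rule is needed.

\begin{lemma}\label{lem:ball}
Let $\varphi\in\D$, $s\ge0$ and $R>0$. Suppose that $f(x)<\eta$, that
$\BB{x}{R}\subseteq U$, and that $f>s$ on $\BB{x}{R}$. Then
\[
R\le\varphi(f(x))-\varphi(s).
\]
\end{lemma}

\begin{proof}
Otherwise, choose $\sigma>0$ with $\varphi(f(x))-\varphi(s)+\sigma<R$, and put
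\[
\theta(z)=\varphi\big(\max\{s,\min\{f(z),f(x)\}\}\big),\qquad
N(z)=\sqrt{\norm{z-x}^2+\sigma^2}.
\]
The function $\theta+N$ is lsc and coercive, so it has a minimizer $u$, and
\[
\varphi(s)+\norm{u-x}\le\theta(u)+N(u)\le\varphi(f(x))+\sigma .
\]
Hence $u\in\BB{x}{R}$ and $f(u)>s$. Also $f(u)\le f(x)$, since otherwise
$\theta(u)=\varphi(f(x))$, which forces $N(u)\le\sigma$ and $u=x$. Thus~\eqref{KL}
applies at $u$. Let $a=\varphi'_-(f(u))>0$. By minimality and~\eqref{tangent},
\begin{equation}\label{touch}
N(u)-N(z)\le\theta(z)-\theta(u)\le a\big(f(z)-f(u)\big)
\qquad\text{for all }z\in\BB{x}{R}.
\end{equation}
Therefore $-\nabla N(u)/a\in\hat\partial f(u)$. This gives
$a\dist(0,\partial f(u))\le\norm{\nabla N(u)}<1$, contrary to~\eqref{KL}.
\end{proof}

\subsection{The exact modulus}

\begin{defn}[{\cite[Definition~3.6]{WW}}]
With the conventions $1/\infty=0$ and $\sup\emptyset=0$, the \emph{exact modulus} of
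$f$ at $\bar x$ with respect to $U$ and $\eta$ is given on $[0,\eta)$ by
\[
\tilde\varphi(t)=\int_0^th(s)\,ds,\qquad
h(s)=\sup\Big\{\frac1{\dist(0,\partial f(x))}:x\in U,\ s\le f(x)<\eta\Big\}.
\]
\end{defn}

Its optimality is~\cite[Proposition~3.9]{WW}. For completeness we give that argument
in condensed form.

\begin{proposition}\label{prop:modulus}
If $\D\ne\emptyset$, then $\tilde\varphi$ is finite and concave, and
$\tilde\varphi=\inf_{\varphi\in\D}\varphi$ pointwise. If in addition $h>0$ on
$(0,\eta)$, then $\tilde\varphi\in\D$.
\end{proposition}

\begin{proof}
Let $\varphi\in\D$. Since $\varphi'_-$ is nonincreasing, \eqref{KL} gives
$h\le\varphi'_-$, so $0\le\tilde\varphi\le\varphi$. Since $h$ is nonnegative and
nonincreasing, $\tilde\varphi$ is nondecreasing and concave, with
$\tilde\varphi'_-\ge h$. Moreover $h(f(x))\ge1/\dist(0,\partial f(x))$ for $x\in U$
with $0<f(x)<\eta$. Hence $t\mapsto\tilde\varphi(t)+\sigma t$ belongs to $\D$ for
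every $\sigma>0$, and also for $\sigma=0$ when $h>0$.
\end{proof}

\begin{remark}
The condition $h>0$ serves only to make $\tilde\varphi$ strictly increasing. It is not
automatic: for $f(x)=x^2$, $U=(-1,1)$ and $\eta=2$, the function $h$ vanishes on
$[1,2)$. We do not assume it below.
\end{remark}

\section{The PALM algorithm through sublevel sets}\label{sec:PALM}

\subsection{The algorithm and a comparison inequality}

Let $f:\Rn\to\overline{\R}$ and $g:\R^m\to\overline{\R}$ be proper and lsc, and let
$F:\Rn\times\R^m\to\R$ be $C^1$. The objective is
\[
\Psi(z)=f(x)+g(y)+F(z),\qquad z=(x,y).
\]
Fix $\gamma_1,\gamma_2>1$ and a starting point $z_0$. With $c_k=\gamma_1L_1(y_k)$ and
$d_k=\gamma_2L_2(x_{k+1})$, PALM generates $z_k=(x_k,y_k)$ by the two proximal steps
\begin{align*}
x_{k+1}&\in\argmin_x\Big\{f(x)+\ip{\nabla_xF(x_k,y_k)}{x-x_k}
 +\frac{c_k}2\norm{x-x_k}^2\Big\},\\
y_{k+1}&\in\argmin_y\Big\{g(y)+\ip{\nabla_yF(x_{k+1},y_k)}{y-y_k}
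 +\frac{d_k}2\norm{y-y_k}^2\Big\}.
\end{align*}
The assumptions are those of~\cite{BST,WW}.
\begin{itemize}
\item[(A1)] The functions $\Psi$, $f$ and $g$ are bounded below.
\item[(A2)] The map $\nabla_xF(\cdot,y)$ is $L_1(y)$-Lipschitz for each $y$, and
$\nabla_yF(x,\cdot)$ is $L_2(x)$-Lipschitz for each $x$.
\item[(A3)] There are constants $\lambda_i^\pm>0$ with
$\lambda_1^-\le L_1(y_k)\le\lambda_1^+$ and $\lambda_2^-\le L_2(x_k)\le\lambda_2^+$ for
all $k\in\N$.
\item[(A4)] The gradient $\nabla F$ is Lipschitz on each bounded set $B_1\times B_2$.
\end{itemize}
From now on (A1)--(A4) hold and $(z_k)$ is bounded. Let $B=B_1\times B_2$ be a product
of open balls containing the closure of the sequence, and let $M>0$ be the constant
that (A4) provides on $B$ (see Remark~\ref{rem:M}). Put
\[
\rho_1=\min_{i=1,2}(\gamma_i-1)\lambda_i^-,\qquad
\rho_2=\max_{i=1,2}\gamma_i\lambda_i^+,\qquad
\delta_k=\norm{z_{k+1}-z_k}.
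\]
Note that $0<\rho_1<\rho_2$ and that $\Psi(z_k)$ is finite for $k\in\N$.

\begin{lemma}\label{lem:compare}
For all $k\in\N$ and $z\in B$,
\begin{equation}\label{star}
\Psi(z_{k+1})+\frac{\rho_1}2\delta_k^2
\le\Psi(z)+M\delta_k\norm{z-z_k}+\frac{M+\rho_2}2\norm{z-z_k}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $w_k=\big(\nabla_xF(x_k,y_k),\nabla_yF(x_{k+1},y_k)\big)$ and
\[
Q_k(z)=F(z_k)+\ip{w_k}{z-z_k}+\frac{c_k}2\norm{x-x_k}^2+\frac{d_k}2\norm{y-y_k}^2 .
\]
Adding the two minimizations that define PALM gives
\[
f(x_{k+1})+g(y_{k+1})+Q_k(z_{k+1})\le f(x)+g(y)+Q_k(z).
\]
On the left, Fact~\ref{fact:descent} applied from $z_k$ to $(x_{k+1},y_k)$ and from
there to $z_{k+1}$ yields
\[
Q_k(z_{k+1})\ge F(z_{k+1})+\frac{\rho_1}2\delta_k^2 .
\]
On the right, $\norm{w_k-\nabla F(z_k)}\le M\delta_k$ because $(x_{k+1},y_k)\in B$.
So Fact~\ref{fact:descent} applied from $z_k$ to $z$ yields
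\[
Q_k(z)\le F(z)+M\delta_k\norm{z-z_k}+\frac{M+\rho_2}2\norm{z-z_k}^2 .\qedhere
\]
\end{proof}

\subsection{The upper bound for the length of the trajectory}

Assertions (i) and (iii) below give~\cite[Theorem~4.5]{WW}. Assertion (ii) is the
stronger estimate that the proof produces.

\begin{theorem}\label{thm:main}
Let $\Psi$ be a generalized concave KL function, let (A1)--(A4) hold, and let $(z_k)$
be a bounded PALM sequence.
\begin{itemize}
\item[(i)] The sequence converges to a stationary point $z^*$ of $\Psi$.
\item[(ii)] Take any $U$ and $\eta$ with $\D=\D_{\Psi,z^*}(U,\eta)\ne\emptyset$, and let
$\tilde\varphi$ be the corresponding exact modulus. There is $l\in\N$ such that, for
all $p\ge l+1$,
\begin{equation}\label{tail}
\sum_{k=p}^\infty\norm{z_{k+1}-z_k}\le C_0\,\tilde\varphi\big(\Psi(z_p)-\Psi(z^*)\big),
\qquad C_0=\frac{3M+\rho_2}{\rho_1}.
\end{equation}
\item[(iii)] Put $C=2(2M+3\rho_2)/\rho_1$ and
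$A=\norm{z_{l+1}-z_l}+\sum_{k=1}^l\norm{z_{k+1}-z_k}$. For all $p\ge l+1$ and $q\in\N$,
\begin{align*}
\sum_{k=p}^{p+q}\norm{z_{k+1}-z_k}
 &\le C\,\tilde\varphi\big(\Psi(z_p)-\Psi(z^*)\big)+\norm{z_p-z_{p-1}},\\
\sum_{k=1}^\infty\norm{z_{k+1}-z_k}
 &\le A+C\,\tilde\varphi\big(\Psi(z_{l+1})-\Psi(z^*)\big)<\infty .
\end{align*}
\end{itemize}
These bounds also hold with any $\varphi\in\D\subseteq\Phi_\eta$ in place of
$\tilde\varphi$.
\end{theorem}

\begin{proof}
\textbf{Step 1: cluster points.} Taking $z=z_k$ in~\eqref{star} and using (A1), we see
that $\Psi(z_k)$ decreases to a finite limit $\mu$ and that $\delta_k\to0$. Let
$z^*\in B$ be a cluster point. Along a subsequence converging to $z^*$, \eqref{star}
becomes in the limit
\[
\mu\le\Psi(z)+\frac{M+\rho_2}2\norm{z-z^*}^2\qquad\text{for all }z\in B .
\]
Lower semicontinuity gives $\Psi(z^*)\le\mu$. Hence $\Psi(z^*)=\mu$ and
$0\in\hat\partial\Psi(z^*)$. In particular, $\Psi$ has the generalized concave KL
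property at $z^*$.

Take any $U,\eta$ with $\D=\D_{\Psi,z^*}(U,\eta)\neq\emptyset$, and put
$r_k=\Psi(z_k)-\mu$. Choose $\varepsilon>0$ with
$\BB{z^*}{2\varepsilon}\subseteq U\cap B$. Choose $k_0\in\N$ such that
$\delta_k<\varepsilon$ and $r_k<\eta$ for $k\ge k_0$. Let $\varphi\in\D$.

\textbf{Step 2: the length of one step.} We claim that
\begin{equation}\label{step}
\delta_k\le C_0\big(\varphi(r_k)-\varphi(r_{k+1})\big)
\qquad\text{if }k\ge k_0\text{ and }\norm{z_k-z^*}<\varepsilon .
\end{equation}
This is clear if $\delta_k=0$. Otherwise put $R=\delta_k/C_0$. Since $C_0>1$, we have
$R<\delta_k<\varepsilon$, so $\BB{z_k}{R}\subseteq U\cap B$. For $z$ in this ball,
\[
M\delta_k\norm{z-z_k}+\frac{M+\rho_2}2\norm{z-z_k}^2
<\frac{3M+\rho_2}2\,\delta_kR=\frac{\rho_1}2\delta_k^2 ,
\]
and so $\Psi(z)>\Psi(z_{k+1})$ by~\eqref{star}. Lemma~\ref{lem:ball}, applied to
$\Psi-\mu$ on this ball with $s=r_{k+1}$, gives~\eqref{step}.

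\textbf{Step 3: summation.} For $k\ge k_0$ let
\[
E_k=\min\{\varepsilon,\norm{z_k-z^*}\}+C_0\,\varphi(r_k).
\]
Then $E_{k+1}\le E_k$. Indeed, if $\norm{z_k-z^*}<\varepsilon$, this follows
from~\eqref{step} and the triangle inequality; otherwise neither summand can increase.
A subsequence of $(E_k)$ tends to $0$, hence the whole sequence does. Thus
$z_k\to z^*$, which proves (i).

Choose $l\ge k_0$ with $\norm{z_k-z^*}<\varepsilon$ for all $k>l$. This choice does not
depend on $\varphi$. Summing~\eqref{step} gives
$\sum_{k\ge p}\delta_k\le C_0\,\varphi(r_p)$ for $p\ge l+1$. By
Proposition~\ref{prop:modulus}, the infimum over $\varphi\in\D$ gives (ii). Finally,
(iii) follows from (ii) because $C_0<C$.
\end{proof}

\begin{remark}[The setwise modulus]
The proof in~\cite{WW} uses the setwise exact modulus, defined by the same formula on
an $\varepsilon$-neighborhood of the cluster set. By (i), that neighborhood is a ball
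around $z^*$. The setwise modulus is therefore one of the functions $\tilde\varphi$
covered by (ii). The minimality asserted in~\cite[Remark~4.6]{WW} is
Proposition~\ref{prop:modulus}.
\end{remark}

\begin{remark}[Concavity can be dropped]
Suppose that~\eqref{KL} holds for some $\varphi\in\Phi_\eta$ that is $C^1$ on
$(0,\eta)$ with $\varphi'>0$, but is not necessarily concave. The first inequality
in~\eqref{touch} still gives
\[
f(z)\ge\varphi^{-1}\big(\varphi(f(u))+N(u)-N(z)\big)\qquad\text{for $z$ near $u$},
\]
with equality at $u$. The right side is differentiable at $u$ with gradient
$-\nabla N(u)/a$, so Lemma~\ref{lem:ball} remains true. Steps~1--3 use concavity
nowhere else, except in passing to $\tilde\varphi$. Hence convergence
and~\eqref{tail}, with $\varphi$ in place of $\tilde\varphi$, also hold under the KL
property of~\cite[Definition~1.1(i)]{WW}.
\end{remark}

\begin{remark}[The constant $M$]\label{rem:M}
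(i) In~\cite{WW}, $M$ is the constant of (A4) on a bounded set that is left
unspecified. The statement of~\cite[Theorem~4.5]{WW} asks only for some function in
$\Phi_\eta$, and this class is closed under positive multiples. So
Theorem~\ref{thm:main} implies that statement whichever set is meant. In the bounds
with the exact modulus, $M$ may be any Lipschitz constant of $\nabla F$ on any
neighborhood of $z^*$: apply the theorem to a tail of the sequence.

(ii) One might also want the exact modulus in Theorem~\ref{thm:main}(iii) with a
constant $M$ that is valid only between iterates. We do not claim~\eqref{tail} for such
$M$, but the standard computation of~\cite{BST} then applies for $k>l$. As $z_k$
minimizes $\Psi+Q_{k-1}-F$, the vector $\nabla(F-Q_{k-1})(z_k)$ lies in
$\hat\partial\Psi(z_k)$, and its norm is at most $(M+2\rho_2)\delta_{k-1}$. Descent,
\eqref{KL} and~\eqref{tangent} give $\delta_k^2\le C\delta_{k-1}\Delta_k$, where
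$\Delta_k=\varphi(r_k)-\varphi(r_{k+1})$; this is trivial if $r_k=0$. Hence
$2\delta_k\le\delta_{k-1}+C\Delta_k$. Summing and taking the infimum over
$\varphi\in\D$ gives Theorem~\ref{thm:main}(iii) for such $M$ as well.
\end{remark}

\section{Conclusion}\label{sec:end}

The finite length theorem of Wang and Wang follows from two statements about one ball.
The ball of radius $\delta_k/C_0$ around $z_k$ misses the next sublevel set, and the KL
property bounds the radius of any such ball. Two questions remain.
\begin{itemize}
\item What is the best constant in~\eqref{tail}? We do not claim that $C_0$ is optimal.
\item Which inexact or inertial methods satisfy an inequality like~\eqref{star}? Our
derivation uses that the subproblems are minimized, so it does not cover the abstract
descent methods of~\cite{ABS}.
\end{itemize}

\end{document}
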